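# THE SHARP PRICE OF DECENTRALIZED EXECUTION FOR MULTI-AGENT MULTI-OBJECTIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized multi-objective policy gradient methods search over product policies, in which the agents randomize independently. With one objective and a commonly observed state, this restriction costs nothing. With several objectives it excludes part of the Pareto front, and we determine by how much. For $N$ agents, $M$ objectives and horizon $H=1/(1-\gamma)$, stationary product policies miss the front by a worst-case factor $\Theta(H^{L(N,M)})$. The constants depend only on $N$ and $M$. The exponent $L(N,M)$ is the mean word length of Tunstall's optimal $M$-word code for a coin of bias $1/N$. For two agents it is about $\log_2M$. Policies of period $D$ obey the same law with $H=1/(1-\gamma^D)$. An unbounded clock removes the dependence on the horizon and leaves a factor $M^{N+O(\sqrt N\ln N+\ln M)}$, against exactly $M^{N-1}$ for agents with unlimited memory.

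## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning usually represents the joint policy as a product of local policies. When the state is observed by everyone and there is one objective, this is harmless. Some optimal joint policy is deterministic, and a deterministic policy is a product. The same representation is now used with several objectives. The D-PRMPG paper (Anonymous, 2027) studies the rate at which a decentralized multi-policy gradient method reaches a policy that is Pareto optimal among stationary product policies. Centralized methods instead optimize over all joint policies (Zhou et al., 2022).

These two targets differ. A compromise between objectives generally requires a random choice between joint actions, and agents who randomize independently sometimes miscoordinate. That a gap exists is known (Paruchuri et al., 2004; Chen et al., 2024), and its size is known for one-shot team games (Basilico et al., 2017). To our knowledge, three issues remain open in the sequential problem:

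(1) A stationary policy takes the same risk at every visit to a state. It is not known how the loss grows with the horizon.

(2) Losses compound across states. Counting the states that need randomization only bounds the loss exponentially in the number of objectives.

(3) It is not known how much a common clock or a private memory can repair.

They come down to one question:

*How much of the Pareto front can agents reach when they execute their policies without a coordinator?*

The answer limits every algorithm that outputs such policies, whatever its convergence rate. Appendix A.1 discusses earlier work further. Our contributions are:

- We find the exact order in the horizon of the worst-case loss of stationary and periodic product policies, for all $N$ and $M$ (Theorem 1). The bound does not depend on the numbers of states and actions.
- We show that a policy can be exactly Pareto optimal among product policies and still be dominated by this whole factor in every objective (Corollary 1).
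- We show that time-dependent product policies have a horizon-free loss. When $N\gg\ln M$, its logarithm matches that of agents with unlimited memory to first order (Theorem 2).

## 2 PRELIMINARIES

This section fixes notation and recalls the coding quantity that appears in the main theorem.

### 2.1 MARKOV DECISION PROCESS

A finite MDP has states $\mathcal S$, actions $\mathcal A$, kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. The occupancy measure of a policy is $q(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$.

We use the following standard facts (Altman, 1999). The occupancy measures of all policies, including history-dependent ones, form the polytope

$$q\ge0,\qquad \sum_a q(s',a)=\rho(s')+\gamma\sum_{s,a}P(s'|s,a)\,q(s,a)\quad\text{for all }s'. \tag{1}$$

Each point $q$ is realized by the stationary policy $\pi(a|s)\propto q(s,a)$. Each vertex is realized by a deterministic stationary policy.

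### 2.2 MULTI-OBJECTIVE OPTIMIZATION

Given rewards $r_1,\dots,r_M$, let $v_m(\pi)=\mathbb E_\pi\sum_t\gamma^tr_m(s_t,a_t)$. All objectives are maximized, and vectors are compared coordinatewise. The achievable set $\mathcal V=\{v(\pi)\}$ is a linear image of (1). Its maximal points form the Pareto front.

### 2.3 TUNSTALL TREES

Fix $N\ge2$. In the infinite binary tree, give the root mass $1$. Each node passes a fraction $1-1/N$ of its mass to its *heavy* child and $1/N$ to its *light* child. Write $\mu(u)$ for the mass of node $u$.

A *tree* is a finite subtree that contains the root and in which every node has zero or two children. Its mean depth is $\ell(T)=\sum_{u\text{ internal}}\mu(u)$. Define

$$L(N,M)=\max\{\ell(T):T\text{ has }M\text{ leaves}\}. \tag{2}$$

Masses decrease along branches, so $L(N,M)$ is the sum of the $M-1$ largest node masses. The optimal tree is the code of Tunstall (1967).

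Let $h_2$ be the binary entropy in nats. The leaf masses of $T$ have entropy $\ell(T)h_2(1/N)$, and in the optimal tree they differ by a factor of at most $N$. This gives the classical estimate

$$\frac{\ln(M/N)}{h_2(1/N)}\le L(N,M)\le\frac{\ln M}{h_2(1/N)}. \tag{3}$$

## 3 ALGORITHM DESIGN

This section defines the price of decentralization and gives a procedure that attains its optimal order.

### 3.1 DECENTRALIZED MULTI-OBJECTIVE MARKOV DECISION PROCESSES

There are $N\ge2$ agents, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$. The number $M\ge2$ counts all objectives, whether they belong to the team or to individual agents. We compare three policy classes.

- $\Pi_D$ consists of the policies $\prod_i\pi_i(a_i\mid s,\,t\bmod D)$. The class $\Pi_1$ of stationary product policies is the one used by D-PRMPG.
- $\Pi_\infty$ consists of the policies $\prod_i\pi_i(a_i\mid s,t)$.
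- $\Pi_{\rm mem}$ lets each agent use the whole history of states and actions, together with its own private random variables.

**Definition 1.** *(Price of Decentralization). $\operatorname{PoD}(\Pi)$ is the infimum of the numbers $K$ with the following property. In every finite MDP with $N$ agents, $M$ objectives and discount $\gamma$, every $v\in\mathcal V$ satisfies $v\le K\,v(\pi)$ for some $\pi\in\Pi$.*

This is the usual multiplicative approximation of a Pareto front (Papadimitriou & Yannakakis, 2000). It does not depend on the units of the objectives.

### 3.2 ROUNDING A JOINT POLICY TO A PRODUCT POLICY

Given $v\in\mathcal V$, intersect (1) with the $M$ equations $\langle q,r_m\rangle=v_m$ and take a vertex. Let $X$ be the set of states where the corresponding policy randomizes, and let $B(s)$ be its set of joint actions at $s\in X$. At all other states keep its deterministic action, chosen arbitrarily if the state is never visited.

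We now observe the process only on $X$. Starting from $(s,a)$, let $\tau\ge1$ be the time of the next visit to $X$, and set

$$Q(s'|s,a)=\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=s'\}],\qquad g_m(s,a)=\mathbb E\sum_{t<\tau}\gamma^tr_m(s_t,a_t). \tag{4}$$

Starting from $\rho$, let $w(s)$ be the discounted probability that the first visit to $X$ is at $s$. Let $k_m$ be the discounted reward collected before that visit.

We call any nonnegative system $(X,B,Q,w,g)$ whose kernel has row sums below one a *core*. A path $\xi=(s_0,a_0,\dots,s_k,a_k)$ has weight

$$W_m(\xi)=w(s_0)\prod_{j<k}Q(s_{j+1}|s_j,a_j)\;g_m(s_k,a_k).$$

For distributions $\sigma(\cdot|s)$ on $B(s)$ and $p\ge1$, define

$$J_m^p(\sigma)=\sum_\xi W_m(\xi)\prod_{j=0}^k\sigma(a_j|s_j)^p. \tag{5}$$

Thus $J^1_m$ is the ordinary value. The quantity $J_m^N$ counts only the paths along which $N$ independent draws from $\sigma$ always agree.

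**Algorithm 1: Core Rounding**

**Input:** an MDP, a period $D$ and a target $v\in\mathcal V$.

1. Append the phase $t\bmod D$ to the state.
2. Find a vertex as above and compute its core.
3. Choose $\sigma$ to maximize $\min_{m:\,v_m>0}\,(k_m+J^N_m(\sigma))/v_m$.
4. At $s\in X$, each agent privately draws a joint action from $\sigma(\cdot|s)$ and plays its own component. Elsewhere it plays its component of the fixed action.

Step 3 has at most $M$ free variables, however large the MDP is (Lemma 1). Steps 1–3 use the model. Step 4 needs neither communication nor shared randomness.

## 4 THEORETICAL ANALYSIS

This section states the results. Section 5 proves the lower bound of Theorem 1 and Corollary 1. The remaining proofs are in Appendices A.2–A.4. Definition 1 is understood under two assumptions.

**Assumption 1.** *All rewards are nonnegative.*

**Assumption 2.** *Every agent observes the state. The private random variables of different agents are independent.*

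**Theorem 1.** *(Stationary and Periodic Policies): There are constants $c,C>0$, depending only on $N$ and $M$, such that for every $\gamma\in(0,1)$ and every $D\ge1$,*

$$\frac{c}{(1-\gamma^D)^{L(N,M)}}\;\le\;\operatorname{PoD}(\Pi_D)\;\le\;\frac{C}{(1-\gamma^D)^{L(N,M)}}. \tag{6}$$

*Algorithm 1 attains the upper bound. The lower bound holds with two actions per agent and rewards that depend only on the state.*

Exact optimization within the product class does not avoid this loss.

**Corollary 1.** *For every $\gamma$ and $D$ with $\gamma^D\ge1/2$, there are an MDP, a policy $\hat\pi$ that is Pareto optimal within $\Pi_D$, and a joint policy $\pi^*$ such that*

$$v_m(\pi^*)\ge c'\,(1-\gamma^D)^{-L(N,M)}\,v_m(\hat\pi)>0\quad\text{for all }m,$$

*where $c'>0$ depends only on $N$ and $M$.*

For a single decision maker, a clock replaces memory exactly (Derman & Strauch, 1966). The next theorem is an approximate version for independent agents.

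**Theorem 2.** *(Time-Dependent Policies): There is an absolute constant $C$ such that, for every $\gamma$,*

$$M^{N-1}=\operatorname{PoD}(\Pi_{\rm mem})\le\operatorname{PoD}(\Pi_\infty)\le M^{\,N+C(\sqrt N\ln N+\ln M)}. \tag{7}$$

The equality in (7) adapts the known one-shot calculation. The new part is the last inequality.

**Remark 1.** The bias $1/N$ has a simple origin. Suppose each agent departs from a default joint action with a small probability $y$. The team then miscoordinates at a rate of order $y$, but executes the alternative joint action at rate $y^N$. Lowering $y$ therefore helps the default branch and hurts the other one, in the ratio $1:(N-1)$ on a logarithmic scale. The weights $1-1/N$ and $1/N$ make this trade neutral. The main work is to show that no MDP, with arbitrary cycles and time scales, is worse than a tree of such choices.

## 5 WORST-CASE ENVIRONMENT AND RESULTS ANALYSIS

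The extremal environment can be analyzed exactly, so we report no simulations. Table 1 lists some exponents. By (3), they grow only logarithmically in $M$ when $N$ is fixed.

Table 1: The exponent $L(N,M)$ of the horizon.

| | $M=2$ | $M=3$ | $M=4$ | $M=8$ |
|---|---|---|---|---|
| $N=2$ | 1 | 3/2 | 2 | 3 |
| $N=3$ | 1 | 5/3 | 19/9 | 86/27 |
| $N=10$ | 1 | 1.9 | 2.71 | ≈ 5.22 |
| $N\to\infty$ | 1 | 2 | 3 | 7 |

**Proof of the lower bound in Theorem 1.** Put $\beta=\gamma^D$, $\theta=1-\beta$ and $L=L(N,M)$. Since the price is at least $1$, we may assume $\beta\ge1/2$.

Take an optimal tree in (2). The states are its nodes and an absorbing failure state, and the process starts at the root. Leaf $m$ is absorbing and pays $1$ per step in objective $m$. There are no other rewards. At an internal node, each agent plays $0$ or $1$:

- If all play $0$, the process moves to the heavy child with probability $\theta$ and otherwise stays.
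- If all play $1$, it moves to the light child with probability $\theta$ and otherwise stays.
- If they disagree, it moves to the failure state.

Insert delay states, where actions have no effect, so that each of these transitions lasts $D$ steps. A policy in $\Pi_D$ then uses one fixed product distribution at each node.

At a given node, let $p_0$ and $p_1$ be the probabilities that all agents play $0$ and that all play $1$. The discounted probabilities of reaching the two children are

$$f_j=\frac{\beta\theta\,p_j}{1-\beta^2(p_0+p_1)},\qquad j=0,1.$$

The number $(1-\gamma)v_m$ is the product of these factors along the branch to leaf $m$. The joint policy $\pi^*$ with $p_0=p_1=1/2$ has $f_j=\beta/(2+2\beta)\ge1/6$. Hence $(1-\gamma)v_m(\pi^*)\ge6^{1-M}$ for all $m$.

Now suppose agent $i$ plays $1$ independently with probability $x_i$. By the AM–GM inequality,

$$1-p_0-p_1\ge\sum_i x_i\prod_{j\ne i}(1-x_j)\ge N\,p_0^{1-1/N}p_1^{1/N}.$$

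Thus $f_0^{1-1/N}f_1^{1/N}\le\theta/N$ at every internal node $u$. Raise this inequality to the power $\mu(u)$ and multiply over $u$. For every $\pi\in\Pi_D$ we obtain

$$\prod_{m}\big((1-\gamma)v_m(\pi)\big)^{\mu(m)}\le(\theta/N)^{L}. \tag{8}$$

The leaf masses sum to one, so some $m$ has $(1-\gamma)v_m(\pi)\le(\theta/N)^L$. Therefore $\operatorname{PoD}(\Pi_D)\ge6^{1-M}(N/\theta)^L$. ∎

**Proof of Corollary 1.** In this environment, the upper bound of Theorem 1 gives a policy in $\Pi_D$ with $(1-\gamma)v_m\ge c_1\theta^L$ for all $m$. By compactness, some $\hat\pi$ that is Pareto optimal within $\Pi_D$ is at least as good. Every leaf has mass at least $N^{1-M}$. Inserting the lower bounds for all other objectives into (8) gives $(1-\gamma)v_m(\hat\pi)\le C_1\theta^L$ for each $m$. Here $c_1$ and $C_1$ depend only on $N$ and $M$. Comparing with $\pi^*$ finishes the proof. ∎

## 6 CONCLUSION

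Stationary product policies can miss the Pareto front by a factor of order $H^{L(N,M)}$, and never by more. The loss belongs to the policy class, so faster training cannot remove it. A period of the order of the horizon makes it independent of the horizon.

Two questions remain. Our proof does not give an explicit value for the constant $C$ in Theorem 1. We also do not know whether the term $\ln M$ in the exponent of (7) is necessary.

## REFERENCES

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Anonymous. Finite-time Pareto convergence of decentralized multi-policy gradient with periodic reuse for multi-agent multi-objective reinforcement learning. Submitted to *ICLR*, 2027.

N. Basilico, A. Celli, G. De Nittis, and N. Gatti. Team-maxmin equilibrium: Efficiency bounds and algorithms. In *AAAI*, 2017.

P. Bhustali, P. G. Morato, K. G. Papakonstantinou, and C. P. Andriotis. The price of decentralization in managing engineering systems through multi-agent reinforcement learning. arXiv:2603.11884, 2026.

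A. Celli and N. Gatti. Computational results for extensive-form adversarial team games. In *AAAI*, 2018.

Z. Chen, Y. Zhou, and H. Huang. On the hardness of constrained cooperative multi-agent reinforcement learning. In *ICLR*, 2024.

C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37, 1966.

E. A. Feinberg and A. Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research*, 21, 1996.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

Y. Li, P. Ju, and N. B. Shroff. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557, 2024.

E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Transactions on Information Theory*, 51, 2005.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

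P. Paruchuri, M. Tambe, F. Ordóñez, and S. Kraus. Towards a formalization of teamwork with resource constraints. In *AAMAS*, 2004.

R. Rădulescu, P. Mannion, D. M. Roijers, and A. Nowé. Multi-objective multi-agent decision making: A utility-based analysis and survey. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.

K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, 37, 1989.

B. P. Tunstall. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21, 1997.

R. Zhou, T. Liu, D. Kalathil, P. R. Kumar, and C. Tian. Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning. In *NeurIPS*, 2022.

## A APPENDIX

### A.1 RELATED WORK

**Independent randomization in teams.** Von Stengel & Koller (1997) studied teams that face an adversary without shared randomness. Basilico et al. (2017) bounded the resulting loss in normal-form games, and Celli & Gatti (2018) considered extensive-form games. The adversary's actions correspond to our objectives. The repeated use of one randomized rule, which drives Theorem 1, does not arise in those models.

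In MDPs, Paruchuri et al. (2004) pointed out that constraints lead to randomization and hence to miscoordination. Chen et al. (2024) showed that product policies can have a positive duality gap. Bhustali et al. (2026) measure a different price of decentralization empirically, under partial observation.

**Multi-objective MDPs.** Rădulescu et al. (2020) survey multi-agent solution concepts, and Li et al. (2024) describe the centralized front. The bound on the number of randomizations in Lemma 1 is classical (Ross, 1989; Feinberg & Shwartz, 1996).

**Techniques.** The separation of scales in A.3 is in the spirit of Freidlin & Wentzell (1984). The first inequality of Lemma 4 is a distribution-dependent Pinsker inequality of the kind studied by Ordentlich & Weinberger (2005).

### A.2 REDUCTION TO A SMALL CORE

**Lemma 1.** *In any MDP, the construction of Section 3.2 satisfies $\sum_{s\in X}(|B(s)|-1)\le M$. The vertex policy $\sigma^\circ$ has $v_m=k_m+J^1_m(\sigma^\circ)$. For every $\sigma$, the product policy in Step 4 has value at least $k_m+J_m^N(\sigma)$.*

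*Proof.* Let $\mathcal S_+$ be the set of states with positive occupancy. At a vertex, the columns of the constraint matrix indexed by the support of $q$ are linearly independent. These columns vanish outside the rows of $\mathcal S_+$ and the $M$ reward rows. So the support has at most $|\mathcal S_+|+M$ elements, which is the first claim.

The second claim follows by cutting trajectories at their visits to $X$. For the third, all agents draw $a$ at $s$ with probability $\sigma(a|s)^N$. Discarding all rewards from the first disagreement onward can only lower the value. ∎

### A.3 PROOF OF THE UPPER BOUND IN THEOREM 1

The induction needs a priority $c_m>0$ for each objective $m$ in a finite set $I$. For $\theta\in(0,1]$, define

$$F_\theta(c)=\max\ \theta^{-\ell(T)}\prod_{u\text{ leaf of }T}c_{m(u)}^{\mu(u)}. \tag{9}$$

The maximum is over all trees, including the one-leaf tree, and all injective labelings $u\mapsto m(u)\in I$ of their leaves. Thus $F_\theta(c)\ge\max_mc_m$, with equality at $\theta=1$. Also $F_\theta(1,\dots,1)=\theta^{-L(N,|I|)}$.

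**Lemma 2.**

*(a) If $I_1,\dots,I_k\subseteq I$ are disjoint and nonempty, then $F_\theta\big(F_\theta(c_{I_1}),\dots,F_\theta(c_{I_k})\big)\le F_\theta(c)$.*

*(b) If $|I|\ge2$ and $F_\theta(c)=c_1$, then $F_\theta(c_{I\setminus\{1\}})\le\theta^Nc_1$.*

*(c) Let $\theta^*$ be the least $\theta'\in[\theta,1]$ with $F_{\theta'}(c)=\max_m c_m$. Then $(\theta'/\theta)F_{\theta'}(c)\le F_\theta(c)$ for all $\theta'\in[\theta,\theta^*]$.*

*Proof.* For (a), graft an optimal tree for $I_j$ onto the leaf labeled $j$.

For (b), part (a) and the two-leaf tree give $\theta^{-1}c_1^{1-1/N}F_\theta(c_{I\setminus\{1\}})^{1/N}\le c_1$.

For (c), let $\theta\le\theta'<\theta^*$. An optimal tree for $F_{\theta'}$ has more than one leaf, so $\ell(T)\ge1$. Evaluating this tree at $\theta$ gives the claim. The case $\theta'=\theta^*$ follows by continuity, or is trivial if $\theta^*=\theta$. ∎

**Notation for cores.** Write $J_m=J_m^N$, $n=|X|$ and $|w|=\sum_sw(s)$. Let $V_m$ be the optimal ordinary value of objective $m$ alone, and let $V_m(s)$ be that value when starting at $s$. Let $h(s)$ be the largest total weight with which any policy reaches $s$ from $w$. Let $h(x,s)$ be the same quantity from a unit weight at $x$. These optima are attained by deterministic stationary policies. Reaching $s$ first and then optimizing gives

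$$V_m\ge h(s)V_m(s). \tag{10}$$

A superscript $R\subseteq X$ means that only paths inside $R$ are counted.

**Lemma 3.** *Suppose $V_m>0$, and let $\delta$ be an optimal deterministic stationary policy. There is a nonempty set $R$, called a carrier, such that the paths of $\delta$ inside $R$ have value at least $2^{-n}V_m$. Moreover, for each $s\in R$, the weight $\tilde h(s)$ with which $\delta$ reaches $s$ inside $R$ satisfies*

$$\tilde h(s)V_m(s)\ge2^{-n}V_m,\qquad\tilde h(s)\ge2^{-n}h(s).$$

*Proof.* Group the paths of $\delta$ by the set of states they visit. Some set $R$ accounts for at least $2^{-n}V_m$. Cutting its paths at their first visit to $s$ gives the first inequality. The second then follows from (10). ∎

**Proposition 1.** *Consider a core with row sums at most $1-\theta$, and any priorities $c$. There is a $\sigma$ with*

$$J_m(\sigma)\ge\frac{c_m}{C\,F_\theta(c)}\,V_m\quad\text{for all }m\in I, \tag{11}$$

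*where $C\ge1$ depends only on $N$, $n$, $|I|$ and $\max_s|B(s)|$.*

*Proof.* **Conventions.** If no constant worked, there would be a sequence of instances on the same sets $X,B,I$ whose $k$-th member violates (11) with $C=k$. We therefore treat all numerical data, including $\theta$ and $c$, as sequences.

Fix a free ultrafilter on the index set, and say *almost always* for "on a set in the ultrafilter". Write $x\lesssim y$ if $x\le Cy$ almost always for some constant $C$. Write $x\ll y$ if, for every $\epsilon>0$, we have $x<\epsilon y$ almost always. We use two properties of this convention:

- For nonnegative sequences, either $y\lesssim x$ or $x\ll y$.
- Any choice among finitely many options is almost always the same.

It suffices to find $\sigma$ with $J_m(\sigma)\gtrsim c_mV_m/F_\theta(c)$. Since $c_m\le F_\theta(c)$, this inequality remains true when the same nonnegative term is added to $J_m$ and $V_m$.

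We use induction on $n$, for all finite sets $I$ at once. The case $n=0$ is trivial. Discard the objectives with $V_m=0$, which does not increase $F_\theta$. If none remain we are done, so assume $|w|>0$.

**Case A: one objective dominates, meaning $F_\theta(c)=\max_m c_m$.**

Say the maximum is $c_1$. We serve objective 1 almost perfectly and let the others branch off rarely. Take $\delta$ and $R$ from Lemma 3 for objective 1. For $s\in R$, let $G_s\in[1,1/\theta]$ be the total weight of visits to $s$ when $\delta$ is started at $s$ and restricted to $R$. At $s$, let $\sigma$ draw uniformly from $B(s)$ with probability $1/(2NG_s)$, and otherwise play $\delta(s)$. With $z_s=1/(2G_s)$, we have

$$\sigma(\delta(s)|s)^N\ge1-z_s,\qquad\sigma(a|s)^N\gtrsim G_s^{-N}\quad\text{for all }a\in B(s).$$

The factors $1-z_s$ reduce the total weight of the paths of $\delta$ inside $R$ by at most a factor $3^n$, for any nonnegative terminal reward. To see this, introduce them one state at a time. A path through $s$ consists of a first arrival, some returns and a final segment. If one return has total weight $\varrho$, then $\varrho\le1-1/G_s$. The weight of the paths through $s$ is therefore multiplied by at least

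$$\frac{(1-z_s)(1-\varrho)}{1-\varrho(1-z_s)}\ge\frac{1-z_s}{1+z_sG_s}\ge\frac13.$$

Hence $J_1(\sigma)\gtrsim V_1$, as required for objective 1. Likewise, the arrivals at $s$ inside $R$ have total weight $\gtrsim\tilde h(s)G_s\gtrsim h(s)G_s$. Every action at $s$ is thus executed with weight

$$\gtrsim h(s)G_s^{1-N}\ge\theta^N\cdot h(s)/\theta. \tag{12}$$

No policy can execute an action at $s$ with weight above $h(s)/\theta$.

Now consider the core on $X\setminus R$ with initial weights $w'$, together with terms $k'_m$, given by

$$w'(x)=w(x)+\sum_{s\in R,\,a}\frac{h(s)}\theta Q(x|s,a),\qquad k'_m=\sum_{s\in R,\,a}\frac{h(s)}\theta g_m(s,a).$$

Denote its values by $V'_m$ and $J'_m$. Cutting paths at their last visit to $R$ gives $V_m\le k'_m+V'_m$. By (12), $J_m(\sigma)\gtrsim\theta^N(k'_m+J'_m(\sigma))$ for any choice of $\sigma$ outside $R$. Make that choice by induction, for the objectives other than 1. Lemma 2(b) then gives, for $m\neq1$,

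$$J_m(\sigma)\gtrsim\frac{\theta^Nc_mV_m}{F_\theta(c_{I\setminus\{1\}})}\ge\frac{c_mV_m}{F_\theta(c)}.$$

**Case B: some state is hard to reach, meaning $h(s)\ll|w|$.**

We split the core into smaller pieces. Let $U=\{s:h(s)\gtrsim|w|\}$ and $Z=X\setminus U$. Both are nonempty, since $U$ contains a state of largest initial weight.

For $x\in Z$, define an *entry objective* on the core restricted to $U$. It has reward $Q(x|s,a)$ and the additive term $w(x)$. It measures the weight with which $Z$ is first entered at $x$. Its optimal value $u_x$ satisfies $u_x\le h(x)\ll|w|$.

Cut paths at their first visit to $Z$, and then at their next visit to $U$. This gives

$$V_m\le V_m^U+\sum_{x\in Z}u_x\Big(V_m^Z(x)+\max_{s\in U}V_m(s)\Big).$$

By (10), $V_m(s)\lesssim V_m/|w|$ for $s\in U$, so the terms containing the maximum are $\ll V_m$. Therefore

$$V_m\lesssim V^U_m+Y_m,\qquad Y_m:=\max_{x\in Z}u_xV^Z_m(x).$$

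Call $m$ *inner* if $V_m\lesssim V_m^U$, and *outer* otherwise. An outer objective has $V_m\lesssim Y_m$.

Fix an order on $Z$ and make two assignments:

- Put $s\in Z$ in $Z_x$ for the first $x$ with $u_xh^Z(x,s)\gtrsim\max_yu_yh^Z(y,s)$.
- Put an outer objective $m$ in $I_x$ for the first $x$ with $u_xV^Z_m(x)\gtrsim Y_m$.

The sets $Z_x$ are disjoint. We claim that, for $m\in I_x$,

$$x\in Z_x\quad\text{and}\quad V_m^{Z_x}(x)\gtrsim V_m^Z(x). \tag{13}$$

Let $R$ be a carrier for $m$ in the core $Z$ started at $x$. It contains $x$. For $s\in R$ and $y\in Z$, Lemma 3 and (10) give

$$u_xh^Z(x,s)V_m^Z(s)\;\gtrsim\;Y_m\;\ge\;u_yV^Z_m(y)\;\ge\;u_yh^Z(y,s)V_m^Z(s).$$

Here $V_m^Z(s)>0$, so $x$ satisfies the condition in the assignment of $s$. If an earlier $y$ also satisfied it, all four terms would be of the same order. Then $u_yV_m^Z(y)\gtrsim Y_m$, contrary to $m\in I_x$. Thus $R\subseteq Z_x$, which proves (13).

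For each nonempty $I_x$, put $c'_x=F_\theta(c_{I_x})$. Choose $\sigma$ on $Z_x$ by induction, starting at $x$, for the objectives in $I_x$. Choose $\sigma$ on $U$ by induction for the inner objectives, with priorities $c_m$, and for the entry objectives of these $x$, with priorities $c'_x$. Elsewhere $\sigma$ is arbitrary.

By Lemma 2(a), the value of $F_\theta$ for the problem on $U$ is at most $F_\theta(c)$. This proves the claim for the inner objectives. For $m\in I_x$, count only the paths that first enter $Z$ at $x$ and then stay in $Z_x$:

$$J_m(\sigma)\gtrsim\frac{c'_xu_x}{F_\theta(c)}\cdot\frac{c_mV^Z_m(x)}{c'_x}\gtrsim\frac{c_mV_m}{F_\theta(c)}.$$

**Case C: neither of the above.**

We shorten the horizon until one of the previous cases applies. Both of them used the induction hypothesis only for fewer than $n$ states.

Here $\theta<1$, since otherwise Case A holds. For $\theta'\in[\theta,1]$, multiply $Q$ by $(1-\theta')/(1-\theta)$, and mark the quantities of the new core by primes. Its row sums are at most $1-\theta'$. Put $\eta(\theta')=\min_sh'(s)/|w|$. This function is continuous, and $\eta(\theta)\gtrsim1$ because Case B fails. We first show that

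$$V'_m\ge\frac{\eta(\theta')}{n}\cdot\frac\theta{\theta'}\,V_m. \tag{14}$$

Let $\delta$ be optimal for $m$ in the original core, and let $G_s$ be its total weight of visits to $s$ when started at $s$. Then $V_m\le|w|\sum_sG_sg_m(s,\delta(s))$. Fix a state $s$ with the largest term.

Let $\phi_k$ be the probability of a first return to $s$ after $k$ steps, under $\delta$ and the substochastic kernel $Q/(1-\theta)$. Then

$$1/G'_s=1-\sum_{k\ge1}\phi_k(1-\theta')^k.$$

The right side is concave in $\theta'\in[0,1]$ and nonnegative at $0$. Hence $G'_s\ge(\theta/\theta')G_s$. Now $V'_m\ge h'(s)G'_sg_m(s,\delta(s))$ gives (14).

Let $\omega\gg1$ be any sequence, and take $\theta^*$ from Lemma 2(c).

- If $\eta(\theta^*)\ge1/\omega$, set $\theta'=\theta^*$. The new core is in Case A.
- Otherwise choose $\theta'\in[\theta,\theta^*]$ with $\eta(\theta')=1/\omega$. The new core is in Case B.

In either case, (14) and Lemma 2(c) give a $\sigma$ with

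$$J_m(\sigma)\ge J'_m(\sigma)\gtrsim\frac{c_mV'_m}{F_{\theta'}(c)}\gtrsim\frac{c_mV_m}{\omega F_\theta(c)}.$$

So the finite quantity $\Lambda=\min_\sigma\max_m c_mV_m/(F_\theta(c)J_m(\sigma))$ satisfies $\Lambda\lesssim\omega$ for every $\omega\gg1$. If $\Lambda\gg1$, the choice $\omega=\sqrt\Lambda$ gives a contradiction. Hence $\Lambda\lesssim1$, which completes the induction. ∎

**Completion of the proof of Theorem 1.** Appending the phase does not change $\mathcal V$. By Lemma 1, the resulting core has $n\le M$ states and at most $M+1$ actions per state. If $n=0$, the vertex policy is deterministic and already lies in $\Pi_D$.

Otherwise we spread the discount of one period evenly over the core. Number its states $s_0,\dots,s_{n-1}$ so that their phases $\varphi_i\in\{0,\dots,D-1\}$ are nondecreasing, and put $b_i=\gamma^{iD/n-\varphi_i}$. Multiply $w(s_i)$ by $b_i$, multiply $Q(s_j|s_i,a)$ by $b_j/b_i$, and divide $g_m(s_i,a)$ by $b_i$. This changes no path weight.

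A passage from $s_i$ to $s_j$ lasts $\varphi_j-\varphi_i+kD\ge1$ steps, where $k\ge0$, and $k\ge1$ if $j\le i$. After rescaling, its discount is

$$\gamma^{kD+(j-i)D/n}\le\gamma^{D/n}.$$

So the row sums are at most $1-\theta$, with $\theta=1-\gamma^{D/n}\ge(1-\gamma^D)/M$. Proposition 1 with all priorities equal to $1$ gives a $\sigma$ with

$$k_m+J_m(\sigma)\ge C^{-1}\theta^{L(N,M)}(k_m+V_m)\ge C^{-1}\theta^{L(N,M)}v_m.$$

Step 3 does at least as well, and Lemma 1 transfers the bound to the output of Algorithm 1. ∎

### A.4 PROOF OF THEOREM 2

**Agents with memory.** Every $v\in\mathcal V$ lies below a Pareto-optimal point. That point is in a face of $\mathcal V$ of dimension at most $M-1$. It is therefore a mixture of at most $M$ deterministic policies, with weights $\lambda_j$.

Let each agent privately draw one index $j$, with probability proportional to $\lambda_j^{1/N}$, and follow policy $j$ forever. All agents draw $j$ with probability

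$$\lambda_j\Big/\Big(\sum_l\lambda_l^{1/N}\Big)^N\ge M^{1-N}\lambda_j.$$

Hence $\operatorname{PoD}(\Pi_{\rm mem})\le M^{N-1}$.

Conversely, give each agent $M$ actions, and let objective $m$ pay $1$ only if all agents choose $m$ at time $0$. A joint policy achieves $1/M$ in every objective. For independent agents, AM–GM gives $\sum_mv_m^{1/N}\le1$, so $\min_mv_m\le M^{-N}$. This proves the equality in (7). The middle inequality holds because $\Pi_\infty\subseteq\Pi_{\rm mem}$.

For the last inequality, we show that an optimal $\sigma$ randomizes only where the action carries information about which objective is being served. At most $\ln M$ nats of such information exist. Write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 4.** *Let $q$ be a random probability vector with mean $\sigma$. Suppose $\operatorname{Var}(q_a)\ge\kappa\sigma_a(1-\sigma_a)$ for all $a$, where $0\le\kappa<1$. Put $\zeta=1-\kappa$ and $\mathcal I=\operatorname{Ent}(\sigma)-\mathbb E\operatorname{Ent}(q)$. Then*

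$$\mathcal I\ge\tfrac\kappa2\operatorname{Ent}(\sigma),\qquad\operatorname{Ent}(\sigma)-\mathcal I\le\zeta\big(3+\ln\tfrac1\zeta\big)\operatorname{Ent}(\sigma).$$

*Proof.* We may assume $0<\sigma_a<1$ for all $a$. The function

$$\frac{x\ln x-x+1}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$

is decreasing. Apply this to $x=q_a/\sigma_a\le1/\sigma_a$, and then use $1-\sigma_a\le\frac{1+\sigma_a}2\ln\frac1{\sigma_a}$:

$$q_a\ln\frac{q_a}{\sigma_a}-q_a+\sigma_a\ge(q_a-\sigma_a)^2\,\frac{\ln(1/\sigma_a)-1+\sigma_a}{(1-\sigma_a)^2}\ge\frac{(q_a-\sigma_a)^2\ln(1/\sigma_a)}{2(1-\sigma_a)}.$$

Summing over $a$ and taking expectations gives the first claim.

For the second, put $u_a=q_a(1-q_a)$ and $d_a=\sigma_a(1-\sigma_a)$, so that $\mathbb Eu_a\le\zeta d_a$. The inequality $q_a\ln(1/q_a)\le1-q_a$ implies $q_a\ln(1/q_a)\le u_a\ln(e/u_a)$. The right side is concave and increasing in $u_a\in[0,1]$, so

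$$\mathbb E\operatorname{Ent}(q)\le\zeta\sum_ad_a\Big(1+\ln\frac1\zeta+\ln\frac1{\sigma_a}+\ln\frac1{1-\sigma_a}\Big).$$

Each of the sums $\sum d_a$, $\sum d_a\ln\frac1{\sigma_a}$ and $\sum d_a\ln\frac1{1-\sigma_a}$ is at most $\operatorname{Ent}(\sigma)$. For the last one, use $(1-\sigma_a)\ln\frac1{1-\sigma_a}\le\sum_{b\ne a}\sigma_b\ln\frac1{\sigma_b}$. ∎

**An acyclic core.** Fix $v\in\mathcal V$ and discard its zero coordinates. Choose a time by which a policy of value $v$ has collected half of every $v_m$. Append the time to the state, and end the process at the chosen time in an absorbing state with no reward and no choice.

Apply Lemma 1 to the truncated value vector. The resulting core is acyclic. Include $k_m$ in $J^p_m$ as the weight of an empty path, and rescale the objectives so that $J_m^1(\sigma^\circ)=1$. With $\alpha=N^{-1/2}$, define

$$\Phi(\sigma,p)=\frac1\alpha\ln\sum_mJ_m^p(\sigma)^{-\alpha},\qquad f(p)=\min_\sigma\Phi(\sigma,p).$$

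Then $f(1)\le\sqrt N\ln M$. A minimizer at $p=N$ has $J^N_m\ge e^{-f(N)}$ for all $m$. It therefore yields $\pi\in\Pi_\infty$ with $v\le2e^{f(N)}v(\pi)$, and it remains to bound $f(N)$.

**Optimality conditions.** Fix $p$ and a minimizer $\sigma$. Draw an objective $m$ with probability $\lambda_m\propto J^p_m(\sigma)^{-\alpha}$. Then draw a path with probability proportional to its term in $J^p_m(\sigma)$.

Let $\nu_m(s)$ be the probability of visiting $s$ given $m$, and put $\nu(s)=\sum_m\lambda_m\nu_m(s)$. Fix $s$ with $\nu(s)>0$ and write $\sigma_s=\sigma(\cdot|s)$. Let $q_m$ be the law of the action at $s$, given $m$ and a visit to $s$.

Take a vector $x$ with $\langle\sigma_s,x\rangle=0$, and tilt $\sigma_s(a)$ in proportion to $e^{tx_a}$. A path visits $s$ at most once, so $J_m^p$ is multiplied by

$$1+tp\,\nu_m(s)\langle q_m,x\rangle+\tfrac{t^2}2\nu_m(s)\big(p^2\langle q_m,x^2\rangle-p\langle\sigma_s,x^2\rangle\big)+O(t^3).$$

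The $\lambda$-average of the $(-\alpha)$-th power of this factor is minimal at $t=0$. Let $\mathbb E_s$ denote expectation over $m$ given a visit to $s$. The first-order condition, for all such $x$, gives $\mathbb E_sq_m=\sigma_s$. The second-order condition then reads

$$(1+\alpha)p^2\sum_m\lambda_m\nu_m(s)^2\langle q_m,x\rangle^2\ge\nu(s)(p^2-p)\langle\sigma_s,x^2\rangle.$$

Use $\nu_m(s)^2\le\nu_m(s)$, and let $x$ be the centered indicator of an action. This shows that $q_m$ satisfies the hypothesis of Lemma 4 under $\mathbb E_s$, with

$$\kappa=\frac{1-1/p}{1+\alpha}.$$

Let $\mathcal I_s$ be the corresponding value of $\mathcal I$. It is the mutual information between $m$ and the action at $s$. Given the path up to its arrival at $s$, the joint law of $m$ and that action depends only on $s$. The chain rule for mutual information therefore gives

$$\sum_s\nu(s)\mathcal I_s\le\operatorname{Ent}(\lambda)\le\ln M. \tag{15}$$

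**Integration in $p$.** Since $\mathbb E_sq_m=\sigma_s$, differentiating (5) gives

$$\partial_p\Phi(\sigma,p)=\sum_s\nu(s)\operatorname{Ent}(\sigma_s).$$

This bounds the upper right derivative of $f$ at $p$. We estimate it on three intervals.

- On $[1,1+1/M]$ it is at most $\sum_s\ln|B(s)|\le M$, by Lemma 1.
- On $[1+1/M,2]$ we have $\kappa\ge(p-1)/4$. By Lemma 4 and (15), it is at most $8\ln M/(p-1)$.
- On $[2,N]$ we have $\kappa\ge1/4$ and $1/N\le\zeta\le\alpha+1/p$. Both parts of Lemma 4, with (15), bound it by $\big(1+8(\alpha+1/p)(3+\ln N)\big)\ln M$.

The function $f$ is finite and, by compactness, lower semicontinuous. These bounds on its upper right derivative may therefore be integrated:

$$f(N)\le1+\Big(\sqrt N+8\ln M+N+8(\sqrt N+\ln N)(3+\ln N)\Big)\ln M.$$

Since $N,M\ge2$, this gives the last inequality in (7). ∎
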